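# Oblivious Heavy-Tailed Weights Boost Local Search for k-means

Claude

*Autonomous unpublished manuscript*

**Abstract**

Weighting the instance points has long been proposed as a way to carry boosting over to clustering. We show that reweighting can turn a weak clustering algorithm into a strong one, and that the weights need not depend on the data at all. The weak algorithm is $k$-means with one extra move: a center may jump to the costliest point, if that point alone pays for the jump. On $m$ points, its local optima can be $\Omega(m)$ times worse than the optimum. We give the points independent random weights with a tail of order $1/s$. After a single draw, *every* local optimum of the weighted problem is within a polylogarithmic factor of the unweighted optimum. When the weights are redrawn at each step, the expected unweighted loss falls geometrically to a constant multiple of the optimum. This holds on every dataset and from every initialization, at a rate $\Theta(1/\log m)$ independent of $k$ and of the dimension. Lower bounds show that the tail exponent, the rate and the extra move are all needed.

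**Keywords:** Clustering algorithms, Boosting, Local search, Random weights.

## 1 Introduction

Boosting turns a learning algorithm with a very poor guarantee into one with an excellent guarantee, and it does so by changing only the weights of the examples [1, 2]. Iterative clustering algorithms are natural candidates for the same treatment. They accept weighted inputs, they are fast, and their local optima can be arbitrarily bad.

The analogy was drawn for $k$-harmonic means [3, 4]. Nock and Nielsen [5] made it into a general framework, and asked whether anything can be gained by measuring progress on distributions other than the uniform one. Their bounds involve the initial loss and the advantages met along the run, and do not compare the output with an optimal clustering. Random reweighting was proposed as a heuristic against local optima by Elidan *et al.* [6]. To our knowledge, none of these schemes has been shown to improve a worst-case approximation ratio.

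Approximation guarantees for $k$-means have come from other mechanisms. Sampling centers in proportion to the current losses gives ratio $O(\log k)$ [7]. Searching over all swaps of a center with a candidate gives a constant [8]. LocalSearch++ combines the two ideas and is the work closest to ours [9, 10]: it samples a candidate in proportion to its loss, and evaluates the effect of swapping it in on the whole dataset. Linear programming gives much smaller constants, such as $4+\epsilon$ [11].

This paper answers the question of [5] with weights that look at neither the points, the centers nor the losses. Our weak algorithm is deterministic. It considers only the costliest points as new centers, and credits each of them with its own loss only. We prove two results.

* One draw of the weights improves the ratio of *all* its local optima at once, from $\Omega(m)$ in the worst case to $O(\log^4 m\,\log^4 2k)$ (Theorem 3.1). This applies to any heuristic whose output passes two elementary tests. We know of no earlier guarantee of this kind.
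* Fresh weights at each step give a constant ratio after logarithmically many iterations (Theorem 3.2). No weak clustering assumption is made.

The reason is that a group of $N$ points typically contains a point of weight about $N/\log m$. That point reveals the loss of its whole group, and it does so at every scale $N$, while the total weight hardly changes. Our constants are very large, and we do not improve on the ratios or running times of [8, 9, 10, 11]. The contribution is to show what weights alone can add to a fixed algorithm.

Section 2 defines the weak algorithm. Section 3 gives the weighting scheme and its analysis. Section 4 presents the lower bounds, and Section 5 concludes.

## 2 Definitions and Preliminaries

Let $S$ be a multiset of $m\ge 2$ points of a Euclidean space, and let $1\le k\le m$. For positive weights $w$ on $S$, which we do not normalize, and a family of centers $C$, put

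$$L_w(C)=\sum_{x\in S}w(x)\,\mathrm{dist}(x,C)^2 . \tag{2.1}$$

We write $L(C)$ when all weights equal $1$. Up to an affine change, this is the hard-assignment log-loss of Gaussians with identity covariance [12, 5]. Each point is assigned to a nearest center, and the points assigned to a center form its *cell*. Coinciding centers count as different members of $C$.

We fix an optimal unweighted clustering, with nonempty clusters $X_1,\dots,X_k$ of sizes $n_l$ and means $o_l$. For $x\in X_l$ put $d_*(x)=\|x-o_l\|$. Let $\mathrm{OPT}_l=\sum_{X_l}d_*^2$ and $\mathrm{OPT}=\sum_l\mathrm{OPT}_l$.

**Definition 2.1.** *The* price *of a center $c$ in a family $R$ is $L_w(R\setminus c)-L_w(R)$. It is infinite if $c$ is the only center.*

The price of $c$ equals $\sum_x w(x)\,(\mathrm{dist}(x,R\setminus c)^2-\|x-c\|^2)_+$. It can therefore only grow when other centers are deleted or when weights are raised.

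**Definition 2.2.** *A family $C$ of $k$ centers is* $w$-stable *if (i) every center with a nonempty cell is the $w$-weighted mean of its cell, and (ii) every center has price at least $\frac12\max_x w(x)\,\mathrm{dist}(x,C)^2$.*

Condition (i) says that $C$ is a fixed point of weighted $k$-means. If (ii) fails, then moving the cheapest center onto the costliest point saves, on that point alone, more than twice what the deletion costs. Algorithm 1 acts on both conditions. Relocating centers of low utility is a classical heuristic [13, 14], and the order of deletion is that of the reverse greedy algorithm [15].

```
Algorithm 1: Iterate(C, w, w')
  Input: k centers C, weights w and w'
  [1.] Sort S as x_1, x_2, ... by decreasing g_i = w(x_i) dist(x_i, C)^2.
       R <- C;  J <- empty set.
       for i = 1, 2, ... do
           let c be the center of least w-price U_i in R (ties by index);
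           if U_i < g_i / 2, delete c from R and add x_i to J;
           otherwise exit the loop.
       Make each point of J a singleton cluster.
       Assign every other point to a nearest center of R.
  [2.] Return the w'-weighted means of the k clusters.
       (A center of R with an empty cluster stays in place.)
```

We say that the points of $J$ *receive jumps*. One call costs $O(mk\log k)$ operations in addition to those of an ordinary $k$-means iteration. If $w=w'$ is kept fixed, repeated calls decrease $L_w$ until a $w$-stable family is reached. With uniform weights, such a family can have loss $\Omega(m)\cdot\mathrm{OPT}$ (Section 4).

## 3 Weighted Clustering

**3.1 General Scheme.** Fix $0<\eta\le 1/(1+\ln m)$. For each $x\in S$ independently, draw $\xi_x$ uniformly in $(0,1)$ and set

$$w(x)=\min\{m,\ \max\{1,\ \eta/\xi_x\}\}. \tag{3.1}$$

Scaling by inverse uniform variables is the device of priority sampling and precision sampling [16, 17]. We call $x$ *boosted* if $w(x)>1$, which has probability $\eta$. We have

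$$\Pr[w(x)\ge s]=\eta/s\quad(1<s\le m),\qquad \mathbb E\big[w(x)\mathbf 1_{w(x)>1}\big]=\eta(1+\ln m). \tag{3.2}$$

In particular $\mathbb E\,w(x)=1+\eta\ln m\le 2$, and

$$\Pr[x\text{ is boosted and }w(x)\ge s]\le\eta/s\quad\text{for all }s>0. \tag{3.3}$$

**Theorem 3.1.** *There is an absolute constant $A_0$ such that the following holds for all $S$, $k$ and $0<\zeta<1$. With probability at least $1-\zeta$ over the weights (3.1), every $w$-stable family $C$ satisfies*

$$L(C)\le\frac{A_0}{\zeta}\left(\frac{\ln(4k/\zeta)}{\eta}\right)^4\mathrm{OPT}.$$

The stable family may be chosen by an adversary who has seen the weights. To remove the logarithms, we redraw the weights.

```
Algorithm 2: Oblivious-Clustering(S, k)
  Initialization: any k centers C_0
  for t = 0, 1, ... do
      draw w and w' independently according to (3.1);
      C_{t+1} <- Iterate(C_t, w, w').
```

**Theorem 3.2.** *There are absolute constants $c_0,A_1>0$ such that, if $\eta\le c_0/(1+\ln m)$, then for all $S$, $k$, $C_0$ and $t$,*

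$$\mathbb E\,L(C_t)\le(1-\eta)^t\,L(C_0)+A_1\,\mathrm{OPT}.$$

With $\eta=c_0/(1+\ln m)$, a constant ratio is reached in $O(\log m\cdot\log(L(C_0)/\mathrm{OPT}))$ iterations. The reweighting is mild on average: it touches a fraction $\eta$ of the points, and raises the expected total weight by a factor at most $1+c_0$.

**3.2 Properties of the weights.** The first Lemma says that any fixed group of points is represented by its heaviest member.

**Lemma 3.1.** *Fix $N\ge1$ points of $S$. Let $W$ be their total weight and $M$ their largest weight. For $u\ge1$, we have $W\le 6uM/\eta$ with probability at least $1-2e^{-u}$.*

*Proof.* We first have $\Pr[M<\eta N/u]\le e^{-u}$. This is trivial if $\eta N/u\le1$, and otherwise the probability is $(1-u/N)^N$ by (3.2).

Now condition on the position and value of the smallest $\xi_x$. The other weights are then independent, at most $M$, and of mean at most $2$. A sum $V$ of independent $[0,1]$-valued variables satisfies $\mathbb Ee^V\le e^{2\mathbb EV}$, and so $\Pr[V\ge 2\mathbb EV+u]\le e^{-u}$. Taking $V=(W-M)/M$ gives $W\le 4N+(1+u)M$, except with probability $e^{-u}$. Outside both failure events, $W/M\le 4u/\eta+1+u\le 6u/\eta$. ∎

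The second Lemma says that the weights barely disturb step [2.].

**Lemma 3.2.** *Fix $N\ge1$ points with mean $\mu$, and let $\mu'$ be their weighted mean. Then $\mathbb E\,N\|\mu'-\mu\|^2\le2\eta\sum_i\|x_i-\mu\|^2$.*

*Proof.* Assume $N\ge2$, and let $p_i=w(x_i)/\sum_jw(x_j)$. The $p_i$ are exchangeable and the vectors $x_i-\mu$ sum to zero, so

$$\mathbb E\|\mu'-\mu\|^2=\tfrac12\,\mathbb E(p_1-p_2)^2\sum_i\|x_i-\mu\|^2 .$$

Moreover $(p_1-p_2)^2\le\sum_{i=1,2}\min\{1,w(x_i)/N\}^2\,\mathbf 1_{w(x_i)>1}$. By (3.3), each of these two terms has expectation at most $\int_0^1 2s\cdot\frac{\eta}{sN}\,ds=2\eta/N$. ∎

**3.3 Clusterings without a cheap center.** Both theorems rest on the next Lemma, which is deterministic. Suppose that a clustering is far from optimal, and that no center is cheap compared with the losses of most optimal clusters. The Lemma shows that recomputing the means must then make large progress. The device of mapping each optimal center to its nearest current center comes from the analysis of swap heuristics [8, 18].

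Let $w$ be any positive weights, and let $R$ consist of $k-r$ centers, $0\le r<k$, each of price at least $\lambda>0$. Put $d(x)=\mathrm{dist}(x,R)$ and

$$\Lambda_l=\sum_{X_l}w\,d^2,\qquad\Lambda=\sum_l\Lambda_l,\qquad\Lambda_*=\sum_Sw\,d_*^2,\qquad H(K)=\sum_{l:\ \Lambda_l>K\lambda}\Lambda_l .$$

Let $P$ be the weighted loss of the cells of $R$ about their weighted means.

**Lemma 3.3.** *There is an absolute constant $A$ such that, for $1\le K\le K'$ and $0<\theta\le1$,*

$$P\le(1-\theta)\Lambda+\theta\Big\{H(K)+AK(1+\theta K)\Big[H(K')+K'\big(r\lambda+\sqrt{\Lambda\Lambda_*}\big)+K'^2\Lambda_*\Big]\Big\}. \tag{3.4}$$

*Proof.* Let $\pi(l)$ be a center of $R$ nearest to $o_l$, at distance $D_l$. Let $D_l+\gamma_l$ be the distance from $o_l$ to $R\setminus\pi(l)$, possibly infinite. For $x\in X_l$ we have $|d(x)-D_l|\le d_*(x)$.

Call $x\in X_l$ a *stray* if it is assigned to a center $c\ne\pi(l)$. For a stray, the triangle inequality gives

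$$\|x-\pi(l)\|\le d+2d_*,\qquad\gamma_l\le2d_*,\qquad\|c-\pi(l)\|\le2(d+d_*), \tag{3.5}$$

with $d$ and $d_*$ evaluated at $x$. Let $S_c$ be the set of strays assigned to $c$. For $T\subseteq S$ put $e(T)=\sum_Tw\,[(d+2d_*)^2-d^2]$. By Cauchy–Schwarz, $e(S)\le4\Lambda_*+4\sqrt{\Lambda\Lambda_*}$.

*Step 1: few clusters are exceptional.* A center $c$ outside the image of $\pi$ serves only strays. By (3.5) its price is at most $e(S_c)$, so there are at most $e(S)/\lambda$ such centers. Hence at most $2(r+e(S)/\lambda)$ indices $l$ share their center $\pi(l)$ with another index. Among the remaining indices, at most $4e(S)/\lambda$ satisfy $e(X_l)+e(S_{\pi(l)})>\lambda/2$. Call the indices of these two kinds *exceptional*. Their number $q$ satisfies

$$q\lambda\le2r\lambda+24\big(\Lambda_*+\sqrt{\Lambda\Lambda_*}\big). \tag{3.6}$$

For $\kappa\ge1$, call $l$ *$\kappa$-regular* if it is not exceptional and $\Lambda_l\le\kappa\lambda$. The indices that are not $\kappa$-regular have total loss at most $H(\kappa)+q\kappa\lambda$.

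*Step 2: if $l$ is $\kappa$-regular, then $D_l\le9\kappa\gamma_l$.* We may assume $\gamma_l<\infty$. Let $W=\sum_{X_l}w$ and $V=\sum_{X_l}w\,(d+2d_*)^2$. Then

$$WD_l^2\le V=\Lambda_l+e(X_l)\le3\kappa\lambda/2 .$$

The cell of $\pi(l)$ consists of points of $X_l$ and of strays. Delete $\pi(l)$, send the former to the center second nearest to $o_l$, and send each stray to the center $\pi(l')$ of its own optimal cluster $X_{l'}$. This shows that

$$\lambda\le e(S_{\pi(l)})+\sum_{X_l}w\big[(d+2d_*+\gamma_l)^2-d^2\big]\le\frac\lambda2+2\gamma_l\sqrt{WV}+\gamma_l^2W .$$

If $\gamma_l<D_l/(9\kappa)$, the last two terms sum to less than $V/(3\kappa)\le\lambda/2$, a contradiction.

*Step 3: strays are cheap.* By Step 2 and (3.5), a stray of a $K'$-regular cluster has $d+d_*\le D_l+2d_*\le20K'd_*$. For the other strays we use $(d+d_*)^2\le2d^2+2d_*^2$. Thus

$$F:=\sum_{\text{strays}}w\,(d+d_*)^2\le400K'^2\Lambda_*+2H(K')+2qK'\lambda. \tag{3.7}$$

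*Step 4: moving the centers.* Keep the cells fixed. For every $K$-regular $l$, move $\pi(l)$ to $(1-\theta)\pi(l)+\theta o_l$. The resulting loss is at least $P$. There are three kinds of points.

* A non-stray of a $K$-regular cluster is now at squared distance at most $(1-\theta)d^2+\theta d_*^2$, by convexity.
* The center of any other non-stray has not moved.
* The center of a stray either has not moved, or is $\pi(l)$ for a $K$-regular $l$. In the latter case the last inequality of (3.5) gives $\gamma_l\le2(d+d_*)$, so the center has moved by $\theta D_l\le18\theta K(d+d_*)$. In both cases the new squared distance is at most $(1-\theta)d^2+324\,\theta K(1+\theta K)(d+d_*)^2$.

Summing over the points,

$$P\le(1-\theta)\Lambda+\theta\big\{\Lambda_*+H(K)+qK\lambda+324K(1+\theta K)F\big\},$$

and (3.4) follows from (3.6) and (3.7). ∎

**3.4 Clustering under a single draw.** We now prove Theorem 3.1. Put $K_0=6\ln(4k/\zeta)/\eta$. By Lemma 3.1 and Markov's inequality, the following two facts hold together with probability at least $1-\zeta$:

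* in each $X_l$, the total weight $W_l$ is at most $K_0$ times the largest weight;
* $\Lambda_*\le4\,\mathrm{OPT}/\zeta$.

Neither fact involves $C$. Let $C$ be any $w$-stable family of positive loss. Use the notation of Subsection 3.3 with $R=C$, $r=0$ and $\lambda=\frac12\max_x w(x)d(x)^2$. Write $\Lambda_{*l}=\sum_{X_l}w\,d_*^2$.

The heaviest point $x$ of $X_l$ satisfies $w(x)D_l^2\le2w(x)(d(x)^2+d_*(x)^2)\le4\lambda+2\Lambda_{*l}$. Hence

$$\Lambda_l\le2W_lD_l^2+2\Lambda_{*l}\le8K_0\lambda+6K_0\Lambda_{*l}.$$

Take $K=K'=16K_0$. If $\Lambda_l>K\lambda$, this inequality gives $\Lambda_l\le K\Lambda_{*l}$, so $H(K)\le K\Lambda_*$. Stability gives $P=\Lambda$. Subtract $(1-\theta)\Lambda$ from both sides of (3.4), divide by $\theta$, and let $\theta\to0$:

$$\Lambda\le AK^2\sqrt{\Lambda\Lambda_*}+(1+2A)K^3\Lambda_* .$$

Therefore $\Lambda=O(K^4\Lambda_*)$. Since all weights are at least $1$, we have $L(C)\le\Lambda$, and Theorem 3.1 follows. ∎

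For $\theta=1$, the proof of Lemma 3.3 uses only the triangle inequality. Theorem 3.1 therefore holds in every metric space with exponent $6$ in place of $4$, when condition (i) asks each center to be optimal for its cell. This covers $k$-medoids. It also covers $k$-median, since the square root of a metric is a metric.

**3.5 Properties of Algorithm 2.** We analyze one iteration from a fixed family $C$, with output $C'$. Write $\ell(x)=\mathrm{dist}(x,C)^2$, $\ell(T)=\sum_T\ell$, $L=\ell(S)$ and $L_l=\ell(X_l)$. If $L=0$ then $L(C')=0$, so we assume $L>0$. We also assume $\eta\le1/11$. Let $R$ and $J$ be as at the end of step [1.], and let $r=|J|$.

A boosted point may receive a jump that it does not pay for under uniform weights. We first bound this damage.

**Lemma 3.4.** *We have $L(R)-L\le\frac12\ell(J)+Z$, where $Z\ge0$ and $\mathbb EZ\le11\eta L$.*

*Proof.* We may assume $k\ge2$. Let $\Delta_1$ be the unweighted price of the center of $C$ that has the least weighted price $U_1$. Let $\hat g_b$ be the $b$-th largest value of $w\ell$ among boosted points, or $0$ if there are fewer than $b$ of them. Put

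$$Z=Z_1+Z_2,\qquad Z_1=\Delta_1\mathbf 1_{\hat g_1\ge U_1},\qquad Z_2=\max_{b\ge2}\,b\,\hat g_b .$$

The $i$-th deletion raises the unweighted loss by at most $U_i$, and $U_1\le\dots\le U_r<g_r/2$. An unboosted $x\in J$ has $\ell(x)\ge g_r$, so $\ell(x)/2$ pays for any one deletion. Suppose that $J$ contains $b$ boosted points. If $b=0$, all deletions are paid for. If $b=1$, we leave only the first deletion unpaid, and it costs $Z_1$. If $b\ge2$, the $b$ unpaid deletions cost at most $b\,g_r\le Z_2$. This proves the inequality.

To bound $\mathbb EZ_1$, fix $x$ and condition on all other weights. The weighted prices of the centers other than that of $x$ do not depend on $w(x)$. So $\Delta_1$ takes one of at most two values as $w(x)$ varies. Recall that $\Delta_1\le U_1$. For either value $v>0$, (3.3) gives

$$v\cdot\Pr[x\text{ is boosted and }w(x)\ell(x)\ge v]\le\eta\,\ell(x).$$

Summing over both values and over $x$ yields $\mathbb EZ_1\le2\eta L$.

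For $Z_2$, independence and (3.3) give $\Pr[b\hat g_b\ge y]\le(b\eta L/y)^b/b!\le(e\eta L/y)^b$. Hence $\Pr[Z_2\ge y]\le2(e\eta L/y)^2$ for $y\ge2e\eta L$. Integrating, $\mathbb EZ_2\le3e\eta L\le9\eta L$. ∎

We turn to the benefits, using a standard argument from adaptive sampling [19, 9]. Call $X_l$ *neglected* if $L_l\ge24\,\mathrm{OPT}_l$. The *core* of $X_l$ consists of its points with $d_*^2\le2\,\mathrm{OPT}_l/n_l$. It has at least $n_l/2$ points.

By Minkowski's inequality, $\sqrt{L_l/n_l}$ differs from $\mathrm{dist}(o_l,C)$ by at most $\sqrt{\mathrm{OPT}_l/n_l}$. Since $(1+\sqrt2)/\sqrt{24}<1/2$, every core point $x$ of a neglected cluster satisfies

$$\frac{L_l}{4n_l}\le\ell(x)\le\frac{9L_l}{4n_l},\qquad\sum_{y\in X_l}\|y-x\|^2\le3\,\mathrm{OPT}_l\le\frac{L_l}8. \tag{3.8}$$

Let $Y$ be the union of the neglected clusters whose core meets $J$. Let $P_0$ be the unweighted loss of the clusters built in step [1.] about their unweighted means. Define the *gain*

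$$G=\begin{cases}L/2&\text{if }P_0\le L/2,\\ (\ell(J)+\ell(Y))/6&\text{otherwise.}\end{cases}$$

In both cases $G\ge(\ell(J)+\ell(Y))/6$.

**Lemma 3.5.** $\mathbb E\,L(C')\le(1+19\eta)L-\mathbb E\,G$.

*Proof.* Consider a nonempty cluster $T$ assigned to $c\in R$, with mean $\mu$ and $w'$-weighted mean $\mu'$. Let $\nu$ be the sum of $|T|\,\|\mu'-\mu\|^2$ over these clusters. We have

$$\sum_T\|x-\mu'\|^2=\sum_T\|x-c\|^2-|T|\,\|c-\mu\|^2+|T|\,\|\mu'-\mu\|^2 .$$

Every $x\in T$ also satisfies $\|x-\mu'\|^2\ge\ell(x)/3-\|c-\mu\|^2-\|\mu'-\mu\|^2$. Subtracting this for the points of $T\cap Y$,

$$\sum_{T\setminus Y}\|x-\mu'\|^2\le\sum_T\|x-c\|^2-\tfrac13\ell(T\cap Y)+2|T|\,\|\mu'-\mu\|^2 .$$

The points of $J$ are centers of $C'$, so by (3.8) the points of $Y$ lose at most $\ell(Y)/8$ under $C'$. With Lemma 3.4 we obtain

$$L(C')\le L(R)-\ell(J)-\tfrac13\ell(Y\setminus J)+\tfrac18\ell(Y)+2\nu\le L+Z+2\nu-\tfrac16\big(\ell(J)+\ell(Y)\big).$$

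We also have $L(C')\le P_0+\nu$. Thus $L(C')\le L+Z+2\nu-G$ in both cases of the definition of $G$.

Finally, $P_0\le L(R)-\ell(J)\le L+Z$. Since $w'$ is independent of step [1.], Lemma 3.2 gives $\mathbb E\nu\le2\eta(L+\mathbb EZ)\le4\eta L$. ∎

It remains to show that the gain beats the damage whenever $C$ is far from optimal.

**Lemma 3.6.** *There are absolute constants $\alpha$ and $c_0$ such that, if $L\ge\alpha\,\mathrm{OPT}$ and $\eta(1+\ln m)\le c_0$, then $\mathbb E\,G\ge20\eta L$.*

*Proof.* Put $Q=7680$ and $K_1=20Q$. Constants $K_2\ge K_1$ (large), $\delta\le1/10$ (small) and $\alpha\ge24/\delta$ (large) are chosen in this order in Step 2. We then take $c_0=\min\{\delta/160,\,1/K_2\}$.

*Step 1: a threshold.* Let $h(y)$ be the sum of $L_l$ over the neglected clusters with $L_l>y$. We have $h(0)\ge L-24\,\mathrm{OPT}\ge L/2$. Let $\tau>0$ be the least number such that

$$h(K_i\tau)\le QL/K_i\qquad\text{for }i=1,2. \tag{3.9}$$

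By minimality, there is $j\in\{1,2\}$ such that the neglected clusters with $L_l\ge K_j\tau$ have total loss more than $QL/K_j$. Call these clusters *large*. In particular $\tau\le L/K_1$. None of this depends on the weights.

*Step 2: a refused jump forces progress.* Call the weights *tame* if

$$\sum_{y\text{ boosted}}w(y)\big(\ell(y)+\alpha\,d_*(y)^2\big)\le\delta L. \tag{3.10}$$

Call them *tame outside $x$* if (3.10) holds with $x$ left out of the sum, and moreover $w(x)\ell(x)\le18\tau$ and $w(x)d_*(x)^2\le L/\alpha$.

**Claim.** *Suppose that $\ell(J)\le2\delta L$, that some $x\notin J$ has $w(x)\ell(x)\ge\tau$, and that the weights are tame or tame outside $x$. Then $P_0\le L/2$.*

Since $x\notin J$, we have $g_{r+1}\ge\tau$. So every center of $R$ has price at least $\lambda=\tau/2$, and we may use the notation of Subsection 3.3. The hypotheses give

$$r\tau\le\sum_{i\le r}g_i\le3\delta L,\qquad L_w(R)-L_w(C)\le\tfrac32\delta L,\qquad\Lambda\le2L,\qquad\Lambda_*\le3L/\alpha .$$

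The clusters that are not neglected have total loss at most $24L/\alpha\le\delta L$. Therefore

$$\Lambda_l\le L_l\,\mathbf 1_{X_l\text{ neglected}}+18\tau+\beta_l,\qquad\text{with }\beta_l\ge0\text{ and }\sum_l\beta_l\le4\delta L .$$

Suppose that $\Lambda_l>8K_i\lambda=4K_i\tau$. If $X_l$ is neglected and $L_l>K_i\tau$, then $\Lambda_l\le2L_l+\beta_l$. Otherwise $\Lambda_l\le2K_i\tau+\beta_l$, which forces $\Lambda_l\le2\beta_l$. By (3.9),

$$H(8K_i)\le2QL/K_i+8\delta L\qquad(i=1,2).$$

We have $P_0\le P$, because all weights are at least $1$ and splitting off singletons cannot raise the loss. Apply (3.4) with $\theta=1$, $K=8K_1$ and $K'=8K_2$. For an absolute constant $A'$,

$$\frac{P_0}L\le\frac1{10}+A'K_1^2\left[\frac Q{K_2}+K_2\delta+\frac{K_2}{\sqrt\alpha}+\frac{K_2^2}\alpha\right].$$

Choose $K_2$, then $\delta$, then $\alpha$, so that the right-hand side is at most $1/2$. This proves the Claim.

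By (3.2), the left-hand side of (3.10) has expectation at most $2c_0L$. The weights are thus tame with probability at least $3/4$. Let $S_\tau=\{x:\ell(x)\ge\tau\}$.

*Step 3: the case $\ell(S_\tau)\ge\delta L$.* Suppose that the weights are tame. Either $\ell(J)\ge\delta L$, or some point of $S_\tau$ is missing from $J$ and the Claim applies. In both cases $G\ge\delta L/6$. Hence $\mathbb EG\ge\delta L/8\ge20\eta L$.

*Step 4: the case $\ell(S_\tau)<\delta L$.* Call a large cluster *helped* if its core meets $J$ or if $P_0\le L/2$. Then $G\ge\frac16\sum_{\text{helped}}L_l$.

A large cluster is helped as soon as one of its core points $x$ has $w(x)\ell(x)\ge\tau$ while the weights are tame or tame outside $x$. Indeed, suppose that $x\notin J$. Then all unboosted points of $J$ lie in $S_\tau$, so $\ell(J)\le2\delta L$ and the Claim applies.

Fix a large $X_l$ and put $s=4\tau n_l/L_l$, so that $2s\le m$. If $s\le1$, every core point has $\ell\ge\tau$ by (3.8), and $X_l$ is helped with probability at least $3/4$.

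Suppose now that $s>1$. Order the core, and let $E_x$ be the event that $x$ is the first core point with weight in $[s,2s)$. These events are disjoint. By (3.2), each weight falls in this interval with probability $\eta/(2s)$. So their union has probability at least

$$1-\exp\Big(-\frac{\eta n_l}{4s}\Big)=1-\exp\Big(-\frac{\eta L_l}{16\tau}\Big)\ge1-\exp\Big(-\frac{\eta K_j}{16}\Big)\ge\frac{\eta K_j}{32}.$$

On $E_x$, (3.8) gives $\tau\le w(x)\ell(x)\le18\tau$. We also have $w(x)d_*(x)^2\le16\tau\,\mathrm{OPT}_l/L_l\le L/\alpha$. Conditioning on $E_x$ multiplies the expectation of each other term of (3.10) by at most $1/(1-\eta)\le2$. So, given $E_x$, the weights are tame outside $x$ with probability at least $1/2$.

Every large cluster is therefore helped with probability at least $\eta K_j/64$, and

$$\mathbb EG\ge\frac16\cdot\frac{\eta K_j}{64}\cdot\frac{QL}{K_j}=20\eta L .$$

∎

We can now prove Theorem 3.2. If $L\ge\alpha\,\mathrm{OPT}$, Lemmas 3.5 and 3.6 give $\mathbb EL(C')\le(1-\eta)L$. Otherwise Lemma 3.5 gives $\mathbb EL(C')\le(1+19\eta)L$. In both cases,

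$$\mathbb E\,[L(C_{t+1})\mid C_t]\le(1-\eta)L(C_t)+20\eta\alpha\,\mathrm{OPT}. \tag{3.11}$$

Iterating (3.11) proves the theorem with $A_1=20\alpha$. ∎

## 4 Lower Bounds

One family of instances on the line, with $k=3$, shows the limits of the approach. Let $B\ge1$ and $N\ge1$ with $2N+2\le m$, and put $z=2\sqrt B$. The instance $\mathcal T(N,B)$ has $N$ points at $-1$, $N$ points at $+1$, one point at $10z$, and the remaining points at $11z$.

Call $C$ *trapped* if $C=\{\mu,10z,11z\}$ with $|\mu|\le1$. A trapped family has loss at least $2N$, whereas the centers $\{-1,1,11z\}$ have loss $4B$. Its ratio is thus at least $N/(2B)$.

**4.1 Weights without jumps, and jumps without weights.** Whatever the positive weights, a weighted $k$-means step maps a trapped family to a trapped family. So no weighting scheme, adaptive or not, gives plain $k$-means a bounded ratio from every initialization. This includes the weighted $k$-means of [5].

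Now let all weights be at least $1$, and let those of the $2N$ points at $\pm1$ be at most $B$. In a trapped family, every point has weighted loss at most $4B$, and every center has price at least $4B$. No jump occurs, and the trapped family in which $\mu$ is the weighted mean of its cell is $w$-stable. Taking $B=1$ shows that, under uniform weights, a stable family can have ratio $\Omega(m)$.

**4.2 Other weight distributions.**

**Lemma 4.1.** *Let the weights have a common distribution on $[1,\infty)$. Let $a\ge1$ be an integer such that $I=\lfloor\log_2(m/(5a))\rfloor\ge1$. There is an instance on $m$ points whose trapped families have ratio at least $a$, and on which a draw of the weights allows a jump from a trapped family with probability at most*

* *$8aM/I$, if $\mathbb Ew\le M$;*
* *$4aM(10a/m)^{p-1}$, if $\mathbb Ew^p\le M$ for some $p>1$.*

*Proof.* Take $\mathcal T(2aB,B)$ with $B\in\{2,4,\dots,2^I\}$. A jump requires one of $4aB$ given weights to exceed $B$, which has probability at most $4aB\Pr[w>B]$.

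Since $\sum_{i=1}^I2^{i-1}\Pr[w>2^i]\le\mathbb Ew$, in the first case some $B$ has $B\Pr[w>B]\le2M/I$. In the second case take $B=2^I>m/(10a)$ and apply Markov's inequality. ∎

The first bound applies to every distribution on $[1,\infty)$ of bounded mean. It shows that a single draw cannot guarantee a ratio $o(\log m)$, so a logarithmic factor in Theorem 3.1 is unavoidable. It also shows that a constant ratio requires $\Omega(\log m)$ iterations, so the rate in Theorem 3.2 is optimal up to a constant factor.

The second bound shows that the tail exponent $1$ is critical. With a bounded moment of any order $p>1$, the number of iterations needed becomes $\Omega(m^{p-1})$.

## 5 Conclusion

Work on weighted clustering was motivated by the hope that, as in boosting, optimizing over other distributions would improve the loss on the uniform one. We have proved that it can, on every dataset and from every initialization. One draw of heavy-tailed weights brings all local optima of a very weak search within a polylogarithmic factor of the optimum. Repeated draws give geometric convergence to a constant factor. Unlike in supervised boosting, the weights require no feedback from the learner.

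The constant $A_1$ given by our proof is far too large to be of practical use, and we report no experiments. It remains open to determine its true value, to find the exact power of the logarithm in Theorem 3.1, and to obtain similar guarantees for soft memberships such as those of EM.
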